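\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\val}{\mathsf{val}}
\newcommand{\pol}{\mathsf{pol}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Qs}{Q^\star}
\newcommand{\Vs}{V^\star}
\newcommand{\Ts}{T^\star}
\newcommand{\pis}{{\pi^\star}}
\newcommand{\pih}{{\widehat\pi}}
\newcommand{\Qh}{\widehat Q}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\ninf}[1]{\|#1\|_\infty}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf The Price of Instance-Optimal Early Stopping\\ in Reinforcement Learning: A Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

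\begin{document}
\maketitle

\begin{abstract}
An ideal stopping rule for reinforcement learning would use, on every Markov decision process (MDP), no more data than the best correct rule for that MDP. We determine how closely this ideal can be approached with synchronous samples from a generative model. With $S$ states and discount factor $\gamma$, the best possible competitive ratio is $\min\{\sqrt S,(1-\gamma)^{-2}\}$, up to logarithmic factors and lower-order terms. The same formula holds for estimating the optimal $Q$-function and for identifying an $\eps$-optimal policy. The ratio is attained by a polynomial-time rule that compares plug-in solutions across independent batches and needs no assumption on gaps or ties. At each instance, its overhead is at most of the order of the square root of the log-number of nearly greedy policies, again up to logarithms. The main ingredient is a new lower bound, valid for every correct procedure at every MDP, whose alternatives are built by conditioning Gaussian noise on the policy that the noise favors.
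\end{abstract}

\section{Introduction}

The amount of data needed to solve a reinforcement learning (RL) problem varies enormously among problems of the same size. Instance-dependent theory explains this variation. A user can profit from it only if the algorithm recognizes, from the data, that it has seen enough. This calls for confidence regions that are valid on all instances and small on easy ones, and for stopping rules based on them.

Khamaru, Xia, Wainwright and Jordan~\cite{KXWJ22} developed this program for tabular Markov decision processes (MDPs). For policy evaluation, they gave a stopping rule whose sample size matches a local minimax lower bound. For the optimal $Q$-function, the corresponding lower bound involves a maximum over all optimal policies, which they did not know how to estimate. Their rule uses a conservative surrogate, and they asked whether it can be improved.

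Behind that question lies a more basic one. \emph{Is there a single stopping rule for policy optimization that is, on every MDP, about as fast as any other correct rule? If not, how close can one come?} We show that no such rule exists, and we determine the smallest possible overhead up to logarithmic factors.

\subsection{Related work}

Worst-case sample complexity under a generative model is well understood~\cite{AMK13,AKY20}. Khamaru et al.~\cite{KXWJ21} proved a two-point local lower bound for estimating the optimal $Q$-function, and attained it under a gap-dependent sample size condition or a Lipschitz condition. Mou et al.~\cite{MKWBJ22} bound the estimation error by a localized Gaussian complexity. Neither guarantee is computable from data. Asymptotic bootstrap inference is available when the optimal policy is eventually identified~\cite{SBK26}.

For policy identification there are many instance-dependent results, mostly with adaptive or online sampling~\cite{ZKB19,AP21,WJ22,ATK23,NWRJ24,KJ26}. Their lower bounds compare the instance with one alternative at a time. Such bounds can be sharp as the failure probability tends to zero. At moderate confidence, methods based on policy elimination pay for a union bound over the policy class $\Pi$, which costs a factor $\log|\Pi|$. In linear bandits, Katz-Samuels et al.~\cite{KJKJ20} replaced this union bound by a gap-normalized Gaussian width, and our functionals are MDP versions of theirs. Their lower bound in terms of the width applies to the non-interactive maximum likelihood estimator. Ours applies to every correct procedure in our sampling model. Chen et al.~\cite{CGLQW17} showed that the full factor $\log|\Pi|$ can be necessary in combinatorial bandits with adaptive sampling.

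Our hard instances rest on the classical gap between testing a Gaussian mean and estimating its $\ell_1$-norm~\cite{IS03,LNS99,CL11,KMWB25}. General comparisons of tolerant and non-tolerant testing are known for label-invariant properties of distributions~\cite{CFGMS22}. Mixture priors derived from Gaussian noise were used for testing over cones in~\cite{WWG19}. Our error estimate borrows from the multiple replications method of stochastic programming~\cite{MMW99} and from the HulC~\cite{KBW24}. Its analysis uses the leave-one-out device of~\cite{AKY20}.

\subsection{Contributions}

Let $\Ts(M)$ be the smallest expected sample size at the MDP $M$ among all procedures that are correct on every MDP. The minimizing procedure may be designed with $M$ in mind. This is instance optimality in the strict sense of~\cite{FLN03}. Write $S$ for the number of states and $H=1/(1-\gamma)$. We prove three results, each for both $Q$-function estimation and policy identification. This summary omits logarithmic factors and terms of order $1/\eps$, where $\eps$ is the target accuracy.

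First, Theorem~\ref{thm:cert} gives a data-dependent bound on the error of an arbitrary candidate solution. It leads to a polynomial-time stopping rule whose sample size is a squared Gaussian width $\Gamma(M)$. This is never larger than the surrogate of~\cite{KXWJ22}, and it can be smaller by a factor $H^2$.

Second, Theorem~\ref{thm:lower}, our main result, shows that at \emph{every} MDP
\[
\Gamma(M)\ \lesssim\ \min\{\sqrt{k(M)},\,H^2\}\cdot \Ts(M),
\]
where $k(M)$ is essentially the log-number of nearly greedy policies. A union bound combined with a two-point argument would give $k(M)$ in place of $\sqrt{k(M)}$. Thus a polynomial part of the cost of the union bound must be paid even by a procedure that is told which MDP to expect.

Third, Theorem~\ref{thm:price} shows that no procedure has a smaller worst-case overhead. Together these results give
\[
\inf_{\text{correct procedures}}\ \sup_M\ \frac{\text{expected sample size at }M}{\Ts(M)}\ \approx\ \min\{\sqrt S,\,H^2\}.
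\]

Section~\ref{sec:back} sets up the problem. Section~\ref{sec:upper} describes the stopping rule, and Section~\ref{sec:lower} states the lower bounds. Proofs are in Section~\ref{sec:proofs}, with routine estimates in the appendices. Section~\ref{sec:disc} lists open questions.

\subsection{Notation}

The letters $c$ and $C$ denote positive universal constants that may change between occurrences. Numbered constants are universal and fixed. The entrywise product is $\odot$, and inequalities and maxima of vectors are entrywise. The vector $g$ is always standard Gaussian.

\section{Some background}\label{sec:back}

\subsection{Markov decision processes}

Fix $S$ states, $A\ge2$ actions and a discount factor $\gamma\in[1/2,1)$. Put $D=SA$ and $H=1/(1-\gamma)$. An MDP $M$ assigns to each state-action pair $z=(x,u)$ a transition law $P_z$ and a reward law on $[0,1]$ with mean $r(z)$. Policies are deterministic and stationary. For a policy $\pi$, let
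\[
(P^\pi Q)(z)=\sum_{x'}P_z(x')\,Q(x',\pi(x')),\qquad G^\pi=(I-\gamma P^\pi)^{-1}.
\]
The rows of $G^\pi$ are non-negative and sum to $H$. Let $d^\pi_x$ be the row indexed by $(x,\pi(x))$. The value functions of $\pi$ are $Q^\pi=G^\pi r$ and $V^\pi(x)=\ip{d^\pi_x}{r}$. We write $\Qs$ and $\Vs$ for the optimal value functions, fix an optimal policy $\pis$, and set $\gap(x,u)=\Vs(x)-\Qs(x,u)$. See~\cite{Put94} for these standard notions.

\subsection{Observation model and benchmark}

We use the synchronous generative model of~\cite{KXWJ22}. One \emph{sample} consists of a reward $R(z)$ and a next state $X'(z)\sim P_z$ for every pair $z$, all independent. A \emph{procedure}, which may be randomized, observes i.i.d.\ samples up to an almost surely finite stopping time $\tau\ge1$ and then returns an answer. We consider two tasks $\diamond\in\{\val,\pol\}$:
\begin{itemize}
\item $\val$: return $\Qh$ with $\ninf{\Qh-\Qs}\le\eps$;
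\item $\pol$: return a policy $\pih$ with $\ninf{\Vs-V^\pih}\le\eps$.
\end{itemize}
Throughout, $\eps\in(0,1]$ and $\delta\in(0,1/20]$. A procedure is \emph{correct} if it succeeds with probability at least $1-\delta$ on every MDP with the given $(S,A,\gamma)$. Our benchmark is
\[
\Ts_\diamond(M)=\inf\{\E_M[\tau]:\ \text{the procedure is correct for task }\diamond\}.
\]
We abbreviate $\ell=\log(2D)$, $\ell_n=\log(2Dn)$ and $L=\log(2DH/\eps)$.

\subsection{A perturbation identity}

For $\zeta\in\R^D$, the optimal $Q$-function for the transitions $P$ and the rewards $r+\zeta$ is
\[
\Phi(\zeta)=\max_\pi\,(Q^\pi+G^\pi\zeta).
\]
The map $\Phi$ is $H$-Lipschitz in the $\ell_\infty$-norm. Given a second model $(P',r')$, whose value functions we mark with primes, put
\begin{gather*}
\zeta=r'-r+\gamma(P'-P)\Vs,\\
\eta=\gamma(P'-P)(V'^{\star}-\Vs),\qquad
\eta^\pi=\gamma(P'-P)(V'^{\pi}-\Vs).
\end{gather*}
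The Bellman equation of the second model reads $Q'^\star=r+\zeta+\eta+\gamma PV'^\star$, and similarly for a fixed policy. Hence
\begin{equation}\label{eq:pert}
Q'^\star=\Phi(\zeta+\eta),\qquad Q'^\pi=Q^\pi+G^\pi(\zeta+\eta^\pi).
\end{equation}
Any policy that is greedy for $Q'^\star$ attains the maximum in $\Phi(\zeta+\eta)$. Since $\zeta$ is the Bellman residual of $\Qs$ in the second model, contraction also gives
\begin{equation}\label{eq:resid}
\tfrac12\ninf\zeta\le\ninf{Q'^\star-\Qs}\le H\ninf\zeta .
\end{equation}

\section{Confidence regions and early stopping}\label{sec:upper}

\subsection{Instance-dependent functionals}

Each task comes with a family of vectors $f_i^\pi\in\R^D$ and gaps $\Delta^\pi_i\ge0$. The index $i$ is a pair $z$ for the task $\val$ and a state $x$ for the task $\pol$:
\begin{align*}
\val:&\quad f^\pi_z=\text{row $z$ of }G^\pi, & \Delta^\pi_z&=\Qs(z)-Q^\pi(z);\\
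\pol:&\quad f^\pi_x=d^\pi_x-d^\pis_x, & \Delta^\pi_x&=\Vs(x)-V^\pi(x).
\end{align*}
With $\sigma^2(z)=\Var\big(R(z)+\gamma \Vs(X'(z))\big)$, define
\begin{equation}\label{eq:Gamma}
\|\zeta\|_\diamond=\max_{\pi,i}\frac{|\ip{f^\pi_i}{\zeta}|}{\eps+\Delta^\pi_i},\qquad
\Gamma_\diamond(M)=\big(\E\|\sigma\odot g\|_\diamond\big)^2 .
\end{equation}
Both seminorms are at most $2H\ninf\zeta/\eps$.

The functional in the two-point lower bound of~\cite{KXWJ21} is $\nu=\max\|\sigma\odot f^\pi_z\|_2$, where the maximum is over optimal policies $\pi$ and pairs $z$. Directly from~\eqref{eq:Gamma},
\begin{equation}\label{eq:sandwich}
\frac{\nu^2}{2\eps^2}\ \le\ \Gamma_\val\ \le\ 2\ell\cdot\frac{H^2\ninf\sigma^2}{\eps^2}.
\end{equation}
Up to logarithms, the right side is the leading term for the stopping rule of~\cite{KXWJ22}. It can be loose by a factor $H^2$ with a single state. If one action has reward $1$ and the other has a fair Bernoulli reward, then $\ninf\sigma=1/2$ and $\Gamma_\val\le C/\eps^2$.

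\subsection{A data-dependent error bound}

Consider a candidate $(\Qh,\pih)$, produced in any way. We measure its error by
\[
e_\val=\max\{\ninf{\Qs-\Qh},\ \ninf{Q^\pih-\Qh}\},\qquad e_\pol=\ninf{\Vs-V^\pih}.
\]
Draw $B=\lceil70\log(1/\delta)\rceil$ fresh batches of $n$ samples each. Batch $b$ defines an empirical MDP $(P_b,r_b)$. Let $e_{\diamond,b}$ be the error of the candidate \emph{in that empirical MDP}, obtained by replacing $\Qs,Q^\pih,\Vs,V^\pih$ with their empirical versions. Set $p=2$ for $\val$ and $p=3$ for $\pol$. Our error estimate is
\begin{equation}\label{eq:est}
\Err_\diamond=2\times\big(\text{the $\lceil B/10\rceil$-th largest of }e_{\diamond,1},\dots,e_{\diamond,B}\big)+c_1\frac{H^p\ell_n}{n}.
\end{equation}
The \emph{plug-in candidate} of a batch consists of its empirical optimal $Q$-function and a greedy policy for it.

\begin{theorem}\label{thm:cert}
There are constants $c_1,c_2$ such that the following hold for both tasks, every MDP and every fixed candidate.
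\begin{enumerate}
\item[(a)] If $n\ge c_2H^2\ell_n^2$, then $e_\diamond\le\Err_\diamond$ with probability at least $1-\delta$.
\item[(b)] If $n\ge c_2(\Gamma_\diamond+H^p\ell_n^2/\eps)$, then $\Err_\diamond\le4e_\diamond+\eps/2$ with probability at least $1-\delta$. For such $n$, the plug-in candidate of a batch has error $e_\diamond\le\eps/8$ with probability at least $0.99$.
\end{enumerate}
\end{theorem}

\noindent The proof is in Section~\ref{sec:pf1}.

\medskip
By part (a), the $\ell_\infty$-ball of radius $\Err_\val$ around $\Qh$ is a confidence region for both $\Qs$ and $Q^\pih$. The algorithm that produced the candidate needs no guarantee of its own. The construction never estimates the set of optimal policies. It relies on the fact that the empirical optimum dominates the empirical value of $\pis$, whichever policy that is.

\subsection{Early stopping: the batch-quantile protocol}

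Put $n_0=\lceil c_3H^pL^2/\eps\rceil$, where $c_3$ is a large constant. In epoch $m=1,2,\dots$, the \emph{batch-quantile protocol} takes the following steps, with fresh data and batch size $n_m=2^mn_0$.
\begin{enumerate}
\item Compute the plug-in candidate $(\Qh,\pih)$ of one batch.
\item Compute $\Err_\diamond$ from further batches, with $\delta_m=\delta/(2m^2)$ in place of $\delta$.
\item If $\Err_\diamond\le\eps$, stop and return the candidate.
\end{enumerate}
An epoch requires solving $O(\log(m/\delta))$ empirical MDPs, which takes polynomial time.

\begin{corollary}\label{cor:stop}
For each task, the batch-quantile protocol is correct, and at every MDP
\[
\E_M[\tau]\le C\log(L/\delta)\Big\{\Gamma_\diamond(M)+\frac{H^pL^2}{\eps}\Big\}.
\]
\end{corollary}

\noindent The proof is in Appendix~\ref{app:cor}.

\section{The price of instance optimality}\label{sec:lower}

\subsection{A lower bound at every instance}

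Call an action $u$ \emph{nearly greedy} at $x$ if $\gap(x,u)\le2\eps$, and call a policy nearly greedy if it uses only such actions. Define
\[
k(M)=\ell+\log\#\{\text{nearly greedy policies}\}=\ell+\sum_x\log\#\{u:\gap(x,u)\le2\eps\}.
\]

\begin{theorem}\label{thm:lower}
At every MDP $M$,
\begin{align}
\Gamma_\val(M)&\le C\min\{\sqrt{k(M)},\,H^2\ell\}\cdot\Ts_\val(M)+C\,\frac{H^2\ell}{\eps},\label{eq:lowval}\\
\Gamma_\pol(M)&\le C\ell\,\min\{\sqrt{k(M)},\,H^2\}\cdot\Big(\Ts_\pol(M)+\frac{H^3}{\eps}\Big).\label{eq:lowpol}
\end{align}
\end{theorem}

\noindent The proof is in Section~\ref{sec:pf2}.

\medskip
Together with Corollary~\ref{cor:stop}, this compares one protocol with all correct procedures, instance by instance. Ignore logarithms and terms of order $1/\eps$. If $s$ states have more than one nearly greedy action, then the overhead is at most $\sqrt{1+s}$. In particular, the protocol is instance-optimal whenever $s$ is at most polylogarithmic. For the task $\val$, the protocol also returns a $2\eps$-optimal policy, although its competitors only have to return values.

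The theorem also shows that the functional $\nu$, which Khamaru et al.~\cite[Section 4.2]{KXWJ22} hoped to estimate, cannot serve as the basis of a correct stopping rule.

\begin{example}[The two-point functional is not attainable]
Take two actions, uniform transitions and fair Bernoulli rewards. Every policy is optimal, $\sigma\equiv1/2$, and
\[
(G^\pi\zeta)(z)=\zeta(z)+\frac{\gamma H}{S}\sum_x\zeta(x,\pi(x)).
\]
Hence $\nu\le(1+H/\sqrt S)/2$. Maximizing separately at each state gives $\Gamma_\val\ge cH^2/\eps^2$. Since $k\le CS$, the bound~\eqref{eq:lowval} yields $\Ts_\val\ge cH^2/(\sqrt S\eps^2)$ for all $\eps\le c/\ell$. With $S=\lceil H^2\rceil$ we have $\nu\le1$, yet every correct procedure needs $cH/\eps^2$ samples. This gap occurs at one fixed MDP and persists as $\eps\to0$.
\end{example}

\subsection{No procedure does better}

\begin{theorem}\label{thm:price}
There is a universal constant $S_0$ with the following property. Let $S\ge S_0$, and let $\eps$ be sufficiently small given $(S,A,\gamma,\delta)$. Then there is a family $\mathcal F$ of MDPs such that, for each task:
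\begin{enumerate}
\item[(a)] every $M\in\mathcal F$ satisfies
$\displaystyle \Ts_\diamond(M)\le C\Big(1+\frac{H^2}{\sqrt S}\Big)\frac{\log(DH/\delta)}{\eps^2}$;
\item[(b)] every correct procedure satisfies
$\displaystyle \sup_{M\in\mathcal F}\E_M[\tau]\ge\frac{cH^2}{\eps^2\log S}$.
\end{enumerate}
\end{theorem}

\noindent The proof is in Section~\ref{sec:pf3}.

\medskip
Define the \emph{price of instance optimality}, with an allowance for lower-order terms, as
\[
\mathfrak P_\diamond=\inf_{\text{correct procedures}}\ \sup_M\ \frac{\E_M[\tau]}{\Ts_\diamond(M)+H^3L^2/\eps}.
\]

\begin{corollary}[Square-root law]\label{cor:law}
Under the conditions of Theorem~\ref{thm:price}, for both tasks,
\[
\frac{c}{\log S\cdot\log(DH/\delta)}\ \le\ \frac{\mathfrak P_\diamond}{\min\{\sqrt S,\,H^2\}}\ \le\ C\ell^{3/2}\log(L/\delta).
\]
The upper bound holds for all $S$ and $\eps$, and the batch-quantile protocol attains it.
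\end{corollary}

\begin{proof}
The upper bound follows from Corollary~\ref{cor:stop}, Theorem~\ref{thm:lower} and $k\le2S\ell$. The lower bound follows from Theorem~\ref{thm:price}, since $H^3L^2/\eps\le1/\eps^2$ for small $\eps$.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:cert}}\label{sec:pf1}

Consider one batch, and mark its value functions with the subscript $b$. We drop the task from the notation $e$ and $e_b$. Put
\[
\xi^\pi=r_b-r+\gamma(P_b-P)V^\pi,\qquad \xi=\xi^\pis,\qquad \lambda=c_4H\sqrt{\ell_n/n}.
\]
We use three auxiliary facts, proved in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:loo}
Fix $V^\circ\in\R^S$, and let $V_b$ be either $V_b^\star$ or $V_b^\pi$ for a fixed policy $\pi$. For a suitable $c_4$, if $\lambda\le1$, then with probability at least $0.999$,
\[
H\ninf{(P_b-P)(V_b-V^\circ)}\le\lambda\ninf{V_b-V^\circ}+3H^2/n.
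\]
\end{lemma}

\begin{lemma}\label{lem:anti}
If $Z$ is a finite sum of independent centered variables, each bounded by $\beta$ in absolute value, then $\Pp\big(Z\ge\frac12\sqrt{\Var Z}-50\beta\big)\ge1/4$.
\end{lemma}

\begin{lemma}\label{lem:comp}
For both tasks, $\E\|\xi\|_\diamond\le C\sqrt{\Gamma_\diamond/n}+CH^2\ell/(\eps n)$.
\end{lemma}

We also need a crude bound. For a fixed $\pi$, Hoeffding's inequality and contraction give, with probability at least $0.999$,
\begin{equation}\label{eq:crude}
\ninf{V_b^\pi-V^\pi}\le H\ninf{\xi^\pi}\le CH^2\sqrt{\ell_n/n}.
\end{equation}
By~\eqref{eq:resid}, on this event for $\pi=\pis$, the same bound holds for $\ninf{V_b^\star-\Vs}$.

\subsubsection{Proof of part (a)}

We show that
\begin{equation}\label{eq:onebatch}
\Pp\big(e\le2e_b+c_1H^p\ell_n/n\big)\ge1/5.
\end{equation}
By Hoeffding's inequality, at least $B/10$ batches then satisfy this inequality, except with probability $\exp(-B/50)\le\delta$. This proves part (a).

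Fix a policy $\pi$ and put $Z^\pi=G^\pi\xi^\pi$. Regrouping~\eqref{eq:pert} gives
\[
Q_b^\pi-Q^\pi=Z^\pi+\gamma G^\pi(P_b-P)(V_b^\pi-V^\pi).
\]
For large $c_2$ we have $\lambda\le1/2$. Lemma~\ref{lem:loo} with $V^\circ=V^\pi$ then gives, with probability at least $0.999$,
\begin{equation}\label{eq:lin}
\ninf{Q_b^\pi-Q^\pi-Z^\pi}\le2\lambda\ninf{Z^\pi}+6H^2/n.
\end{equation}
Each coordinate of $Z^\pi$ is a sum of $nD$ independent centered terms bounded by $H^2/n$.

\paragraph{The task $\val$.}
Let $s(z)^2=\Var Z^\pi(z)$ and $\bar s=\max_zs(z)$. Bernstein's inequality gives $\ninf{Z^\pi}\le C(\bar s\sqrt{\ell_n}+H^2\ell_n/n)$ with probability at least $0.99$. Since $\lambda\sqrt{\ell_n}\le c_4/\sqrt{c_2}$, the right side of~\eqref{eq:lin} is then at most $\bar s/20+CH^2\ell_n/n$ for large $c_2$. By Lemma~\ref{lem:anti}, for any fixed pair $z$ and sign $\chi\in\{-1,1\}$,
\begin{equation}\label{eq:over}
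\Pp\Big(\chi\,(Q_b^\pi-Q^\pi)(z)\ge\frac{s(z)}2-\frac{\bar s}{20}-\frac{CH^2\ell_n}{n}\Big)\ge\frac15.
\end{equation}

Because $Q^\pih\le\Qs$, there is a pair $z_0$ at which either $e=(\Qs-\Qh)(z_0)$ or $e=(\Qh-Q^\pih)(z_0)$. Take $(\pi,\chi)=(\pis,1)$ in the first case and $(\pi,\chi)=(\pih,-1)$ in the second. In both cases, using $Q_b^\star\ge Q_b^\pis$ in the first,
\[
e_b\ge\chi\,(Q_b^\pi-Q^\pi)(z)+\chi\,(Q^\pi-\Qh)(z)\qquad\text{for all }z.
\]
The last term equals $e$ at $z_0$ and is at least $-e$ everywhere. If $\bar s\le4e$, apply~\eqref{eq:over} at $z_0$. Otherwise apply it at a maximizer of $s(z)$. Either way, $e_b\ge0.8e-CH^2\ell_n/n$ with probability at least $1/5$, which gives~\eqref{eq:onebatch}.

\paragraph{The task $\pol$.}
Choose $x$ with $e=\Vs(x)-V^\pih(x)$. Apply~\eqref{eq:crude} and~\eqref{eq:lin} to $\pis$ and to $\pih$. With probability at least $0.99$,
\[
e_b\ge V_b^\pis(x)-V_b^\pih(x)\ge e+\big[Z^\pis(x,\pis(x))-Z^\pih(x,\pih(x))\big]-CH^3\ell_n/n.
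\]
By Lemma~\ref{lem:anti}, the bracket is at least $-100H^2/n$ with probability at least $1/4$. This gives~\eqref{eq:onebatch}.

\subsubsection{Proof of part (b)}

Let $a>0$ be a small constant. Below, $O(a)$ denotes a quantity bounded by a universal multiple of $a$. Apply~\eqref{eq:pert} to the empirical model, so that $\zeta=\xi$. Choose $c_2$ large in terms of $a$. Then $\lambda\le a$ and $H^p\ell_n/n\le a\eps$. By Lemma~\ref{lem:comp} and Markov's inequality, there is an event of probability at least $0.99$ on which all of the following hold:
\begin{itemize}
\item $\|\xi\|_\diamond\le a$;
\item the bound of Lemma~\ref{lem:loo} with $V^\circ=\Vs$, for both $V_b^\star$ and $V_b^\pih$;
\item the bound~\eqref{eq:crude}, for both $\pis$ and $\pih$.
\end{itemize}
We show that on this event the plug-in candidate $(Q_b^\star,\pi_b)$ has error $O(a)\eps$, and that
\begin{equation}\label{eq:ebup}
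e_b\le e+O(a)(\eps+e).
\end{equation}
For small $a$, this gives $e_b\le2e+\eps/8$. By Hoeffding's inequality, fewer than $B/10$ batches violate that bound, except with probability $\exp(-2(0.09)^2B)\le\delta$. The last term in~\eqref{eq:est} is at most $\eps/4$ for small $a$, so part (b) follows.

\paragraph{The task $\val$.}
For every $\pi$ we have $Q^\pi+G^\pi\xi\le Q^\pi+a(\eps+\Delta^\pi)\le\Qs+a\eps$. Taking $\pi=\pis$ gives $\Phi(\xi)\ge\Qs-a\eps$. Therefore
\[
\ninf{Q_b^\star-\Qs}\le a\eps+H\ninf\eta,\qquad H\ninf\eta\le a\ninf{Q_b^\star-\Qs}+3a\eps,
\]
so both left sides are $O(a)\eps$. Since $\pi_b$ attains the maximum in $\Phi(\xi+\eta)$,
\[
\Delta^{\pi_b}=\Qs-Q_b^\star+G^{\pi_b}(\xi+\eta)\le O(a)\eps+a\Delta^{\pi_b}.
\]
Hence the plug-in candidate has error $O(a)\eps$. The fixed candidate satisfies $\ninf{\Delta^\pih}\le2e$ and $\ninf{\Vs-V^\pih}\le H$. We compare its empirical value with $V^\pih$ as follows. The vector $\xi^\pih-\xi$ equals $-\gamma(P_b-P)W$, where $W=\Vs-V^\pih\in[0,H]^S$ and $\gamma PW=\Delta^\pih$. Let $Y=G^\pih(\xi^\pih-\xi)$. We claim that, with probability at least $0.999$,
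\begin{equation}\label{eq:Y}
\ninf Y\le O(a)(\eps+e).
\end{equation}
If $\pih$ is greedy for $\Qh$, then $\ninf W\le2e$, and Hoeffding's inequality gives $\ninf Y\le CHe\sqrt{\ell_n/n}$, which proves the claim. In general, write $q=\Delta^\pih$ and $h(x)=\gap(x,\pih(x))$, so that $W(x)=h(x)+q(x,\pih(x))$ and $q=G^\pih(\gamma Ph)$. The contribution of $q$ to $Y$ is bounded by Hoeffding's inequality in the same way. The contribution of $h$ to $Y(z)$ is a sum of independent centered terms bounded by $H^2/n$, with variance at most
\[
\frac1n\sum_{z'}G^\pih(z,z')^2\,\gamma^2P_{z'}(h^2)\le\frac{H^2}{n}\,q(z)\le\frac{2H^2e}{n}.
\]
By Bernstein's inequality and a union bound, it is at most $C\sqrt{eH^2\ell_n/n}+CH^2\ell_n/n$. This is $O(a)(\eps+e)$ once $c_2$ is so large that $H^2\ell_n/n\le a^2\eps$, which proves~\eqref{eq:Y}.

Add to our event the bound~\eqref{eq:Y} and the bound~\eqref{eq:lin} for $\pih$. Its probability is still at least $0.99$, since each of the seven constituent events can be given failure probability at most $0.001$. Then $\ninf{Z^\pih}\le a(\eps+2e)+\ninf Y$, and~\eqref{eq:lin} yields $\ninf{Q_b^\pih-Q^\pih}=O(a)(\eps+e)$. The triangle inequality gives~\eqref{eq:ebup}.

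\paragraph{The task $\pol$.}
Here $\ninf{\Vs-V^\pih}=e$. Lemma~\ref{lem:loo} and~\eqref{eq:crude} give $H\ninf\eta=O(a)\eps$ and $H\ninf{\eta^\pih}=O(a)(\eps+e)$. Since $\pi_b$ is optimal for the rewards $r+\xi+\eta$,
\[
\Delta_x^{\pi_b}\le\ip{f_x^{\pi_b}}{\xi+\eta}\le a(\eps+\Delta_x^{\pi_b})+O(a)\eps,
\]
so $\Delta_x^{\pi_b}=O(a)\eps$. By~\eqref{eq:pert},
\[
V_b^\star(x)-V_b^\pih(x)\le\Delta_x^\pih+\ip{f_x^{\pi_b}-f_x^\pih}{\xi}+H\ninf\eta+H\ninf{\eta^\pih}\le e+O(a)(\eps+e).
\]
This is~\eqref{eq:ebup}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:pf2}

A Gaussian perturbation at the noise level of $\Gamma_\diamond$ samples is large enough to change the answer to the task. Such a perturbation is easier to detect than it needs to be, because most of its energy may be irrelevant to the answer. We keep only its conditional mean given the policy that it favors. The next lemma shows that this preserves the effect on the maximum, while the second moment of the likelihood ratio is controlled by the number of policies alone.

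\begin{lemma}[Conditioning on the maximizer]\label{lem:key}
Let $a_1,\dots,a_J\in\R^D$ include the zero vector, and suppose that $w=\E\max_j\ip{a_j}{g}>0$. Let $I$ be the first maximizing index. Put $p_j=\Pp(I=j)$ and $\theta_j=\E[g\mid I=j]$, discarding indices with $p_j=0$. Then:
\begin{enumerate}
\item[(i)] $\sum_jp_j\exp\ip{v}{\theta_j}\le\exp(\|v\|_2^2/2)$ for all $v\in\R^D$;
\item[(ii)] $\sum_{i,j}p_ip_j\exp\big(s\ip{\theta_i}{\theta_j}\big)\le J^{s^2}$ for all $s\in[0,1]$;
\item[(iii)] $\Pp\big(\ip{a_I}{\theta_I}\ge w/10\big)\ge0.111$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is the conditional Jensen inequality. Taking $v=\theta_j$ in (i) and keeping only the $j$-th term gives $\exp(\|\theta_j\|_2^2/2)\le1/p_j$, which is the familiar level-one inequality. Taking $v=s\theta_j$ in (i), we bound the sum in (ii) by
\[
\sum_jp_j\exp(s^2\|\theta_j\|_2^2/2)\le\sum_jp_j^{1-s^2}\le J^{s^2}.
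\]
For (iii), let $F=\max_j\ip{a_j}{g}\ge0$. Since $w\ge\E\ip{a_j}{g}_+=\|a_j\|_2/\sqrt{2\pi}$ for each $j$, the Gaussian Poincar\'e inequality gives $\Var F\le2\pi w^2$. The variable $\ip{a_I}{\theta_I}=\E[F\mid I]$ is non-negative, has mean $w$, and has second moment at most $(1+2\pi)w^2$. By the Paley--Zygmund inequality, the probability in (iii) is at least $0.81/(1+2\pi)>0.111$.
\end{proof}

The exponent $s^2$ in part (ii) is the source of the square root. We next reduce the number of policies, and then realize perturbations as MDPs. Let $\Pi_\eps$ consist of the nearly greedy policies together with the policies that differ from $\pis$ at a single state.

\begin{lemma}\label{lem:restrict}
Restricting the maximum in~\eqref{eq:Gamma} to $\pi\in\Pi_\eps$ reduces $\|\zeta\|_\diamond$ by at most a factor of two.
\end{lemma}

\noindent The proof is in Section~\ref{sec:restrict}.

\begin{lemma}\label{lem:tilt}
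For each $v\in\R^D$ with $|v|\le\sigma/H$ there is an MDP $M_v$, with transitions $P'$ and mean rewards $r'$, such that:
\begin{enumerate}
\item[(i)] $r'-r+\gamma(P'-P)\Vs=\sigma\odot v$, and $\|P'_z-P_z\|_1\le|v(z)|$ for all $z$;
\item[(ii)] under $M_v$, the variance of $R(z)+\gamma\Vs(X'(z))$ is at most $4\sigma^2(z)$;
\item[(iii)] the likelihood ratios of $N$ samples with respect to $M$ satisfy $\E_M[\Lambda_v\Lambda_{v'}]\le\exp(N\ip{v}{v'})$.
\end{enumerate}
\end{lemma}

\begin{proof}
At the pair $z$, let $Y_1=R(z)-r(z)$ and $Y_2=\gamma(\Vs(X'(z))-P_z\Vs)$. Put $\beta_z=v(z)/\sigma(z)$, with $0/0=0$. Multiply the reward law by $1+\beta_zY_1$ and the transition law by $1+\beta_zY_2$. Both factors have mean one and lie in $[0,2]$, which gives (ii). The mean of $Y_1+Y_2$ becomes $\beta_z\sigma^2(z)$, and $\|P_z'-P_z\|_1=|\beta_z|\,\E|Y_2|\le|v(z)|$, which gives (i). Finally,
\[
\E_M[\Lambda_v\Lambda_{v'}]=\prod_z\prod_{i=1}^2(1+\beta_z\beta_z'\Var Y_i)^N .
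\]
Each factor is non-negative, so (iii) follows from $1+y\le\exp(y)$.
\end{proof}

\subsubsection{An undetectable mixture}

Fix a task and write $\Gamma=\Gamma_\diamond(M)$. We may assume that
\begin{equation}\label{eq:big}
\Gamma\ge c_5H^p\ell/\eps
\end{equation}
for a large constant $c_5$, since otherwise the theorem is immediate. Put
\[
t=800/\sqrt\Gamma,\qquad \rho=\sqrt{2\log(2\cdot10^5D)}\le C\sqrt\ell,\qquad \tilde\sigma(z)=\sigma(z)\,\mathbf 1\{\sigma(z)\ge Ht\rho\}.
\]
By~\eqref{eq:big},
\[
\E\|(\sigma-\tilde\sigma)\odot g\|_\diamond\le\frac{2H}{\eps}\cdot Ht\rho\sqrt{2\ell}\le\frac{\sqrt\Gamma}{2},\qquad\text{and}\qquad H^p(t\rho)^2\le\frac\eps4 .
\]

Apply Lemma~\ref{lem:key} to the zero vector and the vectors $\tilde\sigma\odot f_i^\pi/(\eps+\Delta_i^\pi)$, for $\pi\in\Pi_\eps$ and all $i$. There are $J\le1+D|\Pi_\eps|$ of them, so $\log J\le2k$. Truncating $\sigma$, restricting to $\Pi_\eps$ and dropping the absolute values each lose at most a factor of two in expectation. Hence $w\ge\sqrt\Gamma/8$.

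The index $I$ does not depend on the coordinates of $g$ at which $\tilde\sigma$ vanishes, so each $\theta_j$ vanishes there. Call $j$ \emph{good} if $\ninf{\theta_j}\le\rho$. By Lemma~\ref{lem:key}(i) and a Chernoff bound, $I$ is good with probability at least $1-10^{-5}$. For good $j$, the vector $v_j=t\theta_j$ satisfies
\begin{equation}\label{eq:small}
|v_j|\le\sigma/H,\qquad H^p\ninf{v_j}^2\le\eps/4,
\end{equation}
so the MDP $M_j=M_{v_j}$ is defined. Call a good index \emph{far} if $\ip{a_j}{\theta_j}\ge w/10$. The far indices have total probability at least $0.11$. Each far index corresponds to some $(\pi,i)$ with
\begin{equation}\label{eq:far}
\ip{f_i^\pi}{\sigma\odot v_j}\ge10(\eps+\Delta_i^\pi).
\end{equation}

\begin{lemma}\label{lem:test}
Let $F$ be an event determined by $N$ samples and independent randomization. If $\Pp_M(F)\le0.08$ and $\Pp_{M_j}(F)\ge0.9$ for every far $j$, then $N\ge c\,\Gamma/\sqrt k$.
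\end{lemma}

\begin{proof}
Suppose that $s=Nt^2$ satisfies $2ks^2\le10^{-5}$. Let $\Lambda=\sum_{j\text{ good}}p_j\Lambda_{v_j}$. Then $\E_M\Lambda\ge1-10^{-5}$. By Lemmas~\ref{lem:tilt}(iii) and~\ref{lem:key}(ii), $\E_M\Lambda^2\le J^{s^2}\le\exp(10^{-5})$. Thus $\E_M(\Lambda-1)^2\le10^{-4}$, and
\[
0.9\times0.11\le\E_M[\Lambda\mathbf 1_F]\le\Pp_M(F)+0.01\le0.09.
\]
This is a contradiction, so $Nt^2\ge c/\sqrt k$.
\end{proof}

In the next two subsections we fix a correct procedure with $T=\E_M[\tau]<\infty$, and put $N=\lceil100T\rceil\le101T$. By Markov's inequality, $\Pp_M(\tau>N)\le0.01$.

\subsubsection{Proof of the bound~\eqref{eq:lowval}}

Let $F$ be the complement of the event $\{\tau\le N,\ \ninf{\Qh-\Qs}\le\eps\}$, where $\Qs$ refers to $M$. Then $\Pp_M(F)\le0.06$. Moreover, $\Pp_{M'}(F)\ge0.95$ for any $M'$ with $\ninf{Q'^\star-\Qs}>2\eps$.

Every far $M_j$ has this property. Otherwise, Lemma~\ref{lem:tilt}(i) and~\eqref{eq:small} would give $H\ninf\eta\le2\eps H\ninf{v_j}\le\eps$. At the policy $\pi$ and the pair $z$ from~\eqref{eq:far}, the identity~\eqref{eq:pert} would then give
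\[
Q'^\star(z)\ge Q^\pi(z)+10(\eps+\Delta_z^\pi)-\eps\ge\Qs(z)+9\eps,
\]
a contradiction. Lemma~\ref{lem:test} now yields $\Gamma\le C\sqrt k\,T$.

For the other term of the minimum, by~\eqref{eq:sandwich} it suffices to show that $T\ge c\ninf\sigma^2/\eps^2$. In the notation of Lemma~\ref{lem:tilt}, choose a pair $z$ and $Y\in\{Y_1,Y_2\}$ with $s^2=\Var Y\ge\ninf\sigma^2/2$. Since $T\ge1$, we may assume $s>5\eps$. Let $y$ be a point of largest absolute value in the support of $Y$, so that $|y|\ge s$. We form $M'$ by changing only the reward or transition law that generates $Y$.
\begin{itemize}
\item If $5\eps|y|\le s^2$, multiply that law by $1+5\eps Y/s^2$. The $\chi^2$-divergence is $25\eps^2/s^2$.
\item Otherwise, mix in an outcome with $Y=y$, with weight $5\eps/|y|<1$. The total variation distance is at most $5\eps/|y|\le25\eps^2/s^2$.
\end{itemize}
In both cases the mean of $Y$ moves by $5\eps$, so $\ninf{Q'^\star-\Qs}>2\eps$ by~\eqref{eq:resid}. The event $F$ shows that the laws of $N$ samples under $M$ and $M'$ are at total variation distance at least $0.89$. Hence $N\ge cs^2/\eps^2$. Taking the infimum over procedures proves~\eqref{eq:lowval}.

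\subsubsection{Proof of the bound~\eqref{eq:lowpol}}

We first describe the policies that are nearly optimal after a perturbation. Let $|v|\le\sigma/H$ and $H^3\ninf v^2\le\eps/4$, and put $\zeta=\sigma\odot v$. We claim that if $\pih$ is $\eps$-optimal in $M_v$, then
\begin{equation}\label{eq:star}
\ip{f_x^\pih}{\zeta}-\Delta_x^\pih\ \ge\ \ip{f_x^\pi}{\zeta}-\Delta_x^\pi-2\eps\qquad\text{for all }\pi\text{ and }x.
\end{equation}
Indeed, \eqref{eq:resid} gives $\ninf{V'^\star-\Vs}\le H^2\ninf v$, and so $\ninf{V'^\pih-\Vs}\le\eps+H^2\ninf v$. Since $H\ninf v\le1/2$, Lemma~\ref{lem:tilt}(i) gives $H\ninf\eta\le\eps/4$ and $H\ninf{\eta^\pih}\le3\eps/4$. Substituting~\eqref{eq:pert} into $V'^\pih(x)\ge V'^\star(x)-\eps$ proves~\eqref{eq:star}.

\paragraph{Step 1: a single direction.}
Let $\omega=\max_{\pi,x}\|\sigma\odot f_x^\pi\|_2^2/(\eps+\Delta_x^\pi)^2$. We show that
\begin{equation}\label{eq:omega}
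\omega\le C(T+H^3/\eps).
\end{equation}
Assume $\omega\ge100H^3/\eps$. For a maximizing $(\pi,x)$, put
\[
v=\frac5\omega\cdot\frac{\sigma\odot f_x^\pi}{\eps+\Delta_x^\pi}.
\]
Then $\|v\|_2^2=25/\omega$. Since $\ninf{f_x^\pi}\le H$, both $v$ and $-v$ meet the conditions for~\eqref{eq:star}. Also $\ip{f_x^\pi}{\sigma\odot v}=5(\eps+\Delta_x^\pi)$.

No policy $\pih$ is $\eps$-optimal in both $M_v$ and $M_{-v}$. If one were, then adding~\eqref{eq:star} for $(v,\pi)$ and for $(-v,\pis)$ would give $-2\Delta_x^\pih\ge\eps$. Now suppose $N\le c\,\omega$ with $c$ small. By Lemma~\ref{lem:tilt}(iii), the laws of $N$ samples under $M_{\pm v}$ are within total variation distance $0.01$ of the law under $M$. For each sign, the event that $\tau\le N$ and the output is wrong for $M_{\pm v}$ then has $\Pp_M$-probability at most $0.06$. These two events cover $\{\tau\le N\}$, which has probability at least $0.99$. This contradiction proves~\eqref{eq:omega}.

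\paragraph{Step 2: the mixture.}
Let $n=N+\lceil c_6\ell(\omega+H^2/\eps)\rceil$, with $c_6$ large. Run the procedure on $n$ samples. From $n$ further samples, form $\xi=r_b-r+\gamma(P_b-P)\Vs$, where $r$, $P$ and $\Vs$ refer to $M$. Define
\[
U_x=\frac{\ip{f_x^\pih}{\xi}}{\eps+\Delta_x^\pih},\qquad F=\{\tau>n\}\cup\{\tau\le n,\ \max_xU_x\ge1/2\}.
\]
Condition on the first $n$ samples and the randomization. Under $M$, each $U_x$ is a sum of independent centered terms bounded by $H^2/(\eps n)$, with variance at most $\omega/n$. Bernstein's inequality and a union bound give $\Pp_M(F)\le0.02$.

Now let $j$ be far, with state $x$ as in~\eqref{eq:far}. If the output is correct for $M_j$, then~\eqref{eq:small}, \eqref{eq:far} and~\eqref{eq:star} give $\ip{f_x^\pih}{\sigma\odot v_j}\ge8\eps+\Delta_x^\pih$. Under $M_j$, the variable $U_x$ then has conditional mean at least $1$ and variance at most $4\omega/n$. Chebyshev's inequality gives $\Pp_{M_j}(F)\ge0.94$. By Lemma~\ref{lem:test}, applied with $2n$ samples, and by~\eqref{eq:omega},
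\[
\Gamma\le C\sqrt k\,n\le C\ell\sqrt k\,(T+H^3/\eps).
\]

\paragraph{Step 3: the horizon bound.}
For $z=(x,u)$, define the advantage
\[
\alpha_z(\zeta)=(G^\pis\zeta)(x,u)-(G^\pis\zeta)(x,\pis(x)).
\]
The performance difference identity, applied to the rewards $\zeta$ and $r$, states that
\begin{equation}\label{eq:pdl}
\ip{f_x^\pi}{\zeta}=\sum_zd_x^\pi(z)\,\alpha_z(\zeta),\qquad \Delta_x^\pi=\sum_zd_x^\pi(z)\,\gap(z).
\end{equation}
Let $\pi_z$ take the action $u$ at $x$ and follow $\pis$ elsewhere. For this policy only the term $z$ survives in~\eqref{eq:pdl}, and $d_x^{\pi_z}(z)\ge1$. Hence
\begin{equation}\label{eq:single}
\frac{|\alpha_z(\zeta)|}{\eps+\gap(z)}\le\frac{|\ip{f_x^{\pi_z}}{\zeta}|}{\eps+\Delta_x^{\pi_z}}.
\end{equation}
Also, \eqref{eq:pdl} gives $\|\zeta\|_\pol\le H\max_z|\alpha_z(\zeta)|/(\eps+\gap(z))$. For $\zeta=\sigma\odot g$, the maximum is over the absolute values of $D$ centered Gaussian variables, each of variance at most $\omega$ by~\eqref{eq:single}. Thus $\Gamma\le2H^2\ell\omega$. Together with Steps 1 and 2, this proves~\eqref{eq:lowpol}.

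\subsubsection{Proof of Lemma~\ref{lem:restrict}}\label{sec:restrict}

By homogeneity, it suffices to assume that the restricted maximum is at most $1$ and to show $\|\zeta\|_\diamond\le2$. The assumption is symmetric in $\pm\zeta$, so a one-sided bound is enough.

For $\val$, let $Q'$ be the maximum of $Q^\pi+G^\pi\zeta$ over nearly greedy $\pi$. It solves the Bellman equation for the rewards $r+\zeta$, with the maximum taken over nearly greedy actions. By assumption, $\ninf{Q'-\Qs}\le\eps$. If $\gap(x,u)>2\eps$, then $Q'(x,u)<\Vs(x)-\eps\le Q'(x,\pis(x))$. So $Q'$ solves the unrestricted equation, and $\Phi(\zeta)=Q'\le\Qs+\eps$. This says that $\ip{f_z^\pi}{\zeta}\le\eps+\Delta_z^\pi$ for all $\pi$ and $z$.

For $\pol$, consider the rewards $h(z)=\alpha_z(\zeta)/2-\gap(z)$. By~\eqref{eq:pdl}, the value of $\pi$ at $x$ for these rewards is $\ip{f_x^\pi}{\zeta}/2-\Delta_x^\pi$. The optimal value $W$ over nearly greedy policies therefore lies in $[0,\eps/2]$. If $\gap(z)>2\eps$, then~\eqref{eq:single} gives
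\[
h(z)+\gamma P_zW\le\eps-\gap(z)/2<0.
\]
So $W$ solves the unrestricted Bellman equation. Hence $\ip{f_x^\pi}{\zeta}\le\eps+2\Delta_x^\pi$ for all $\pi$ and $x$. \qed

\subsection{Proof of Theorem~\ref{thm:price}}\label{sec:pf3}

We use the following result~\cite[Lemma 1]{CL11}, which goes back to~\cite{LNS99} and to Bernstein's theorem on polynomial approximation of $|y|$. There is a constant $c_7$ such that, for every even $K\ge2$, there are symmetric probability measures $\mu_0,\mu_1$ on $[-1,1]$ whose first $K$ moments agree and which satisfy
\[
\int y_+\,d\mu_1-\int y_+\,d\mu_0\ge c_7/K.
\]

Let $K$ be the smallest even integer with $2^K\ge100S$. Put $c_8=40/c_7$ and $a=c_8K\eps/H$, and take $\eps$ so small that $a\le1/2$. The family $\mathcal F$ is indexed by $\vartheta\in[-a,a]^S$. All transitions are uniform. At the state $x$, action $1$ has a Bernoulli reward with mean $1/2+\vartheta_x$, and every other action has the constant reward $1/2$. Under uniform transitions and any rewards,
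\begin{equation}\label{eq:unif}
Q^\pi(z)=r(z)+\frac{\gamma H}{S}\sum_xr(x,\pi(x)).
\end{equation}

\subsubsection{Proof of part (a)}

Fix $M\in\mathcal F$. Say that an arbitrary MDP $M'$ is \emph{close} to $M$ if:
\begin{enumerate}
\item[(i)] $|r'(x,1)-r(x,1)|\le\eps/8$ for all $x$;
\item[(ii)] $q:=\sum_x(r'(x,1)-r(x,1))^2$ is at most $q_0:=S\eps^2/(16H)^2$;
\item[(iii)] $|r'(x,u)-1/2|\le\eps/(16H)$ for all $x$ and all $u\ne1$;
\item[(iv)] $\|P_z'-P_z\|_1\le1/(4c_8K+4H)$ for all $z$.
\end{enumerate}
For close $M'$, we claim that $\ninf{Q'^\pi-Q^\pi}\le\eps/2$ for every $\pi$. By~\eqref{eq:unif} and Cauchy--Schwarz, replacing $r$ with $r'$ changes $Q^\pi$ by at most $\eps/4$. The resulting value function is within $a+\eps/8$ of a constant. Replacing $P$ with $P'$ therefore causes a further change of at most $H(a+\eps/8)\max_z\|P_z'-P_z\|_1\le\eps/4$. This proves the claim. It follows that the exact answers $(\Qs,\pis)$ for $M$ are acceptable answers for $M'$, in both tasks.

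Let $\delta'=\delta/(2H^6)$. We build a test that accepts $M$ with probability at least $1-\delta'$, and accepts any MDP that is not close with probability at most $\delta'$. It checks the four conditions separately.

Condition (i) takes $C\log(D/\delta')/\eps^2$ samples, by Hoeffding's inequality. For (iii), reject if any reward other than $1/2$ is seen at these pairs within $CH\log(1/\delta')/\eps$ samples. Condition (iv) takes a number of samples that does not depend on $\eps$. For (ii), take two independent empirical means $\hat r_1,\hat r_2$ from $n$ samples each. The statistic
\[
\sum_x(\hat r_1-r)(x,1)\cdot(\hat r_2-r)(x,1)
\]
has mean $q$ and variance at most $q/(2n)+S/(16n^2)$. By Chebyshev's inequality, thresholding at $q_0/2$ separates $q=0$ from $q>q_0$ with error at most $1/4$ once $n\ge C\sqrt S/q_0$. A majority vote over $C\log(1/\delta')$ repetitions gives the required error. For small $\eps$, the total number of samples is within the bound in part (a).

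The procedure tailored to $M$ runs this test and returns $(\Qs,\pis)$ if it accepts. Otherwise it returns the plug-in candidate from $CH^6\log(D/\delta)/\eps^2$ fresh samples. By~\eqref{eq:resid} and Hoeffding's inequality, with probability at least $1-\delta/2$ this $Q$-function has error at most $\eps/(2H)$, in which case its greedy policy is $\eps$-optimal. So the procedure is correct on every MDP. At $M$, the second stage runs with probability at most $\delta'$, and adds at most $C\log(D/\delta)/\eps^2$ to the expected sample size.

\subsubsection{Proof of part (b)}

Under prior $i\in\{0,1\}$, let the variables $\vartheta_x/a$ be i.i.d.\ with law $\mu_i$. Put $N=\lfloor K/(32\mathrm e\,a^2)\rfloor$. For $S\ge S_0$ and small $\eps$,
\[
N\ge\frac{cH^2}{\eps^2\log S}\qquad\text{and}\qquad N\ge\frac{25H^2}{S\eps^2}.
\]

We first show that $n=2N$ samples cannot distinguish the priors. Only the rewards of action $1$ depend on $\vartheta$. At one state, encode them as signs $y_1,\dots,y_n$. Their density with respect to fair signs is $\prod_m(1+2\vartheta_xy_m)$. Expand this product in the orthonormal monomials. The squared $L^2$-distance between the two mixture densities is at most
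\[
\sum_{j>K}\binom nj4^j(2a^j)^2\le4\sum_{j>K}\Big(\frac{4\mathrm e\,na^2}{j}\Big)^j\le\frac43\cdot4^{-K}.
\]
The total variation distance at one state is thus at most $2^{-K}$. Over all states it is at most $S2^{-K}\le0.01$.

Now let $\Psi(\vartheta)=(\gamma H/S)\sum_x(\vartheta_x)_+$. Its two prior means differ by at least $\gamma Hac_7/K\ge20\eps$. Its prior standard deviations are at most $c_8K\eps/\sqrt S$, which is at most $\eps/10$ for $S\ge S_0$. So $\Psi$ is within $\eps$ of its prior mean with probability at least $0.99$.

Suppose that a correct procedure has $\E_M[\tau]\le N/100$ throughout $\mathcal F$. With probability at least $0.94$, it returns a correct answer within $N$ samples. For the task $\val$, this determines $\Psi$ to within $\eps$, because $\Qs(x,2)=H/2+\Psi$. For the task $\pol$, equation~\eqref{eq:unif} shows that
\[
\frac{\gamma H}{S}\sum_x\vartheta_x\mathbf 1\{\pih(x)=1\}
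\]
is within $\eps$ of $\Psi$. A further $N$ samples give an unbiased estimate of this quantity with variance at most $H^2/(4SN)\le\eps^2/100$.

In both cases, $2N$ samples yield a number that is within $3\eps$ of the prior mean of $\Psi$ with probability at least $0.92$. The two mixtures are then at total variation distance at least $0.84$, a contradiction. \qed

\section{Discussion}\label{sec:disc}

Early stopping for policy optimization cannot be instance-optimal. The obstruction is the presence of many near-ties, and its cost is at most the square root of their number, up to logarithms. A rule that only solves empirical MDPs attains the optimal worst-case overhead.

Several questions remain. Our bounds match only up to logarithmic factors, which include $\log(1/\delta)$, so they are most informative at moderate confidence. We have not optimized the constants or the terms of order $1/\eps$. Theorem~\ref{thm:lower} uses synchronous sampling, and we do not claim it for procedures that choose which pair to sample. Finally, Lemma~\ref{lem:key} does not involve the dimension. This suggests that, under function approximation, the price may be the square root of the entropy of the policy class.

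\appendix

\section{Auxiliary lemmas}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:loo}}

We follow the leave-one-out idea of~\cite{AKY20}. For a pair $z$ and $y\in[0,H]$, take the relevant empirical Bellman operator on $Q$-functions and replace its $z$-th coordinate with the constant $y$. Let $V^{z,y}$ be the state value function of its fixed point. This function is independent of the data at $z$. By contraction it is $1$-Lipschitz in $y$, and it equals $V_b$ at $y=Q_b(z)$.

Apply Hoeffding's inequality and a union bound over all $z$ and all $y\in\{0,H/n,\dots,H\}$. For large $c_4$, with probability at least $0.999$, all of these satisfy
\[
|(P_b-P)_z(V^{z,y}-V^\circ)|\le(\lambda/H)\ninf{V^{z,y}-V^\circ}.
\]
Choosing the grid point nearest to $Q_b(z)$ gives
\[
|(P_b-P)_z(V_b-V^\circ)|\le(\lambda/H)\big(\ninf{V_b-V^\circ}+H/n\big)+2H/n.
\]
Multiplying by $H$ proves the lemma. \qed

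\subsection{Proof of Lemma~\ref{lem:anti}}

Let $s^2=\Var Z$. If $s<20\beta$, Chebyshev's inequality gives $Z\ge-2s\ge s/2-50\beta$ with probability at least $3/4$. Otherwise we use the Berry--Esseen theorem for independent summands, which holds with a constant below one~\cite{She10}. It shows that the distribution function of $Z/s$ is within $\beta/s\le0.05$ of the standard Gaussian one. A standard Gaussian variable exceeds $1/2$ with probability more than $0.3$, and the claim follows. \qed

\subsection{Proof of Lemma~\ref{lem:comp}}

The coordinates of $\xi$ are independent and centered. Bernstein's inequality gives
\[
\Pp\big(|\xi(z)|>\sigma(z)\sqrt{2y/n}+Hy/n\big)\le2\exp(-y).
\]
On the other hand, $\Pp(g(z)^2>y)\ge c\exp(-y)$. We can therefore couple $\xi$ and $g$, coordinate by coordinate, so that
\[
|\xi(z)|\le\psi(z):=C\sigma(z)\frac{1+|g(z)|}{\sqrt n}+CH\frac{1+g(z)^2}{n}.
\]
Let $\chi$ be an independent vector of uniform signs. Symmetrization and the contraction principle~\cite[Chapters 4 and 6]{LT91} give $\E\|\xi\|_\diamond\le2\E\|\chi\odot\psi\|_\diamond$. Now $\E\|\chi\odot\sigma\odot|g|\,\|_\diamond=\sqrt{\Gamma_\diamond}$, and $\E\|\chi\odot\sigma\|_\diamond\le C\sqrt{\Gamma_\diamond}$ by Jensen's inequality. The second term of $\psi$ contributes at most
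\[
\frac{2H}{\eps}\cdot\frac{CH}{n}\,\E\big[1+\ninf g^2\big]\le\frac{CH^2\ell}{\eps n}.
\]
The triangle inequality completes the proof. \qed

\section{Proof of Corollary~\ref{cor:stop}}\label{app:cor}

We have $\ell_{n_m}\le C(L+\log c_3+m)$. For large $c_3$, it follows that $n_m\ge2c_2H^p\ell_{n_m}^2/\eps$ for all $m$. Theorem~\ref{thm:cert}(a) thus applies in every epoch, conditionally on the candidate. The probability of returning a wrong answer is at most $\sum_m\delta_m\le\delta$.

Let $m_0$ be the first epoch with $n_m\ge2c_2\Gamma_\diamond$. Then $n_{m_0}\le C(n_0+\Gamma_\diamond)$. Since $\Gamma_\diamond\le CH^4\ell/\eps^2$, we also have $m_0\le CL$. By Theorem~\ref{thm:cert}(b), each epoch $m\ge m_0$ that is reached is the last one with probability at least $0.99-\delta_m\ge0.9$. Therefore
\[
\E_M[\tau]\le C\sum_{m\ge1}10^{-(m-m_0)_+}\,n_m\log(m/\delta)\le C\,n_{m_0}\log(m_0/\delta),
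\]
which is the stated bound. \qed

\end{document}
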